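# The conditional Kaplan-Meier estimator on the whole time axis: a weighted representation and its bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the remainder in the linear representation of Beran's estimator on the whole time axis. Take independent right censored observations with arbitrary laws, and nonrandom probability weights not exceeding $1/N$. With probability at least $1-e^{-\lambda}$, the remainder multiplied by the censoring survival function is everywhere at most an absolute constant times $(\lambda+\log\log 16N)/N+d^2$. Here $d$ is the Hellinger distance from the averaged law to the target law. For Gasser-Müller weights at an interior point, under a smoothness and moment condition on the densities as functions of the covariate, this gives the order $\log\log(nh)/(nh)+h^4$ in probability. Neither the weight nor the iterated logarithm can be improved in general. Under the conditions of Van Keilegom and Veraverbeke (1997), the remainder on a compact interval is almost surely $O(\log n/(nh))+o(h^3)$. For $h\asymp n^{-1/5}$ the second term cannot be improved, so their exponent $3/4$ is then best possible. Under the density condition, with a smooth kernel and $h$ proportional to $n^{-1/5}$, the bootstrap of the weighted process is strongly consistent on the whole axis for every pilot bandwidth $g\to0$ with $ng^5/\log n\to\infty$.

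*Key words and phrases:* Asymptotic representation, Beran estimator, bootstrap, confidence band, exponential inequality, fixed design, right censoring.

## 1. Introduction

To each covariate value $z\in[0,1]$ belong a lifetime distribution $F_z$ and a censoring distribution $G_z$ on $[0,\infty)$. At design points $0\le x_1\le\dots\le x_n\le1$, lifetimes $Y_i\sim F_{x_i}$ and censoring times $C_i\sim G_{x_i}$ are drawn, all independently. One observes
$$Z_i=(T_i,\delta_i),\qquad T_i=\min(Y_i,C_i),\qquad \delta_i=I(Y_i\le C_i).$$
Let $P_z$ be the law of such a pair at $z$, and put $H_z(t)=P_z(T\le t)$ and $H_z^u(t)=P_z(T\le t,\delta=1)$. Throughout, $x\in(0,1)$ is fixed.

Van Keilegom and Veraverbeke (1997), VKV for short, studied the estimator $F_{xh}$ of Beran (1981) with bandwidth $h=h_n$. Their main theorem writes $F_{xh}-F_x$ as a weighted sum of independent terms plus a remainder $r_n$ with
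$$\sup_{0\le t\le t^*}|r_n(t,x)|=O\big((nh)^{-3/4}(\log n)^{3/4}\big)\quad\text{a.s.}\tag{1.1}$$
It requires $H_x(t^*)<1$, second order smoothness of $H_z(t)$ and $H_z^u(t)$ in both variables, $\log n/(nh)\to0$ and $nh^5=O(\log n)$.

We remove the cut-off $t^*$ and identify the terms that govern the remainder. Section 2 proves a finite sample inequality for $(1-G_x(t-))|r_n(t,x)|$, uniform over all $t\ge0$. It holds for arbitrary distributions, and smoothness is needed only to evaluate its deterministic term. Section 3 shows by two examples that its weight, its iterated logarithm and its deterministic term are all needed. The second example shows that the exponent in (1.1) is optimal under the conditions of VKV, because of a term quadratic in the bias.

The remaining sections assume the density condition (C4) below. Section 4 gives weak convergence of the weighted process on $[0,\infty)$. Section 5 gives a bootstrap representation. Section 6 proves strong consistency of the bootstrap, for a smooth kernel and $h$ proportional to $n^{-1/5}$, and obtains a confidence band for the entire curve. Four auxiliary lemmas are in the Appendix.

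## 2. The estimator and its representation on the whole axis

For a finite signed measure $Q$ on $\mathcal Z=[0,\infty)\times\{0,1\}$, let $\|Q\|$ be its total variation and put
$$y_Q(t)=Q(T\ge t),\qquad \nu_Q(dt)=Q(T\in dt,\delta=1),\qquad y^\circ_Q(t)=y_Q(t)-\nu_Q\{t\}.$$
For a probability law $Q$ define the product integrals (with $0/0=0$)
$$S_Q(t)=\prod_{[0,t]}\Big(1-\frac{\nu_Q(ds)}{y_Q(s)}\Big),\qquad \Gamma_Q(t)=\prod_{[0,t)}\Big(1-\frac{Q(T\in ds,\delta=0)}{y_Q^\circ(s)}\Big).$$
Both are nonincreasing, and $S_Q\Gamma_Q=y_Q^\circ$. We call $Q$ *continuous* if $T$ has no atoms under $Q$.

Write $\Gamma_x=\Gamma_{P_x}$. Then $\Gamma_x(t)\ge1-G_x(t-)$, with equality when $F_x(t)<1$. Also $1-F_x(t)\le S_{P_x}(t)$, with equality when $\Gamma_x(t)>0$.

With $x_0=0$, the Gasser-Müller weights are
$$w_{ni}(x;h)=\int_{x_{i-1}}^{x_i}\frac1hK\Big(\frac{x-z}{h}\Big)dz,$$
divided by their sum, which under our conditions equals one for large $n$. Let $D_Z$ be the unit mass at $Z$, and let $\hat P_{xh}=\sum_iw_{ni}(x;h)D_{Z_i}$. Beran's estimator is $F_{xh}=1-S_{\hat P_{xh}}$, and we put $\Gamma_{xh}=\Gamma_{\hat P_{xh}}$.

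For a law $P$ and $y_P^\circ(t)>0$, the influence function is
$$g^P_t(T,\delta)=S_P(t)\Big\{\frac{\delta I(T\le t)}{y^\circ_P(T)}-V_P(T\wedge t)\Big\},\qquad V_P(t)=\int_{[0,t]}\frac{d\nu_P}{y_Py_P^\circ}.$$
We set $g_t^P=0$ if $y^\circ_P(t)=0$. For continuous $P_x$, $g_t^{P_x}$ is the function $g_{tx}$ of VKV. The remainders are
$$\rho(t;Q,P)=S_P(t)-S_Q(t)-\int g_t^P\,dQ,$$
$$r_n(t,x)=F_{xh}(t)-F_x(t)-\sum_{i=1}^nw_{ni}(x;h)g_t^{P_x}(Z_i).$$
Thus $r_n(t,x)=\rho(t;\hat P_{xh},P_x)$ whenever $\Gamma_x(t)>0$.

Put $\phi_t^P=\Gamma_P(t)g_t^P$. Since $V_P\le1/y_P^\circ$, this function belongs to the class $\mathcal V$ of all $f$ with $|f|\le1$ such that $f(\cdot,0)$ and $f(\cdot,1)$ have variation at most 3. The usual moment formulas read
$$\int\phi_t^PdP=0,\qquad \int\phi^P_s\phi^P_t\,dP=y_P^\circ(s)y_P^\circ(t)V_P(s\wedge t).\tag{2.1}$$
Two of the above product integrals differ by at most the variation of the difference of their hazards. Hence, if $y_P^\circ(t)\ge u$ and $y_{P'}^\circ(t)\ge u$,
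$$|S_P(t)-S_{P'}(t)|+|\Gamma_P(t)-\Gamma_{P'}(t)|+\sup|\phi_t^P-\phi_t^{P'}|\le Cu^{-3}\|P-P'\|.\tag{2.2}$$

We measure bias in two ways. A *tail set* is a set of the form $\{T\ge t\}$, $\{T>t\}$ or $\{T>t\}\cup\{T=t,\delta=0\}$. Let $\kappa(Q,P)$ be the least $\varepsilon\ge0$ such that, for all tail sets $A$,
$$\max\big\{|(Q-P)(A)|,\ |(Q-P)(A\cap\{\delta=1\})|\big\}\le\varepsilon P(A)^{1/2}+\varepsilon^2.$$
Define $\tau(Q,P)$ in the same way, with $|Q-P|(A)$ on the left. Let $d(Q,P)^2=\int(\sqrt{dQ}-\sqrt{dP})^2$. From $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$ we get
$$\kappa\le\tau\le2d.\tag{2.3}$$
Moreover, $\kappa(Q',P)\le\varepsilon$ implies $Q'(A)^{1/2}\le P(A)^{1/2}+\varepsilon$. Therefore
$$\kappa(Q,P)\le2\max\{\kappa(Q,Q'),\kappa(Q',P)\}.\tag{2.4}$$

The asymptotic results use the following conditions.

**(C1)** $x_n\to1$, the largest spacing $x_i-x_{i-1}$ is $O(n^{-1})$, and it exceeds the smallest by $o(n^{-1})$.

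**(C2)** $K$ is a Lipschitz probability density with mean zero, vanishing outside $[-L,L]$. Its second moment is denoted by $\mu_2^K$.

**(C3)** $H_x(t^*)<1$, and $H_z(t)$ and $H^u_z(t)$ have continuous second order partial derivatives in $(z,t)\in[0,1]\times[0,t^*]$.

**(C4)** For $z$ in an open interval $U\subset(0,1)$ containing $x$, $P_z$ has a density $p_z$ with respect to a $\sigma$-finite measure $\mu$. The density is twice continuously differentiable in $z$, with $|\dot p_z|+|\ddot p_z|\le\psi$, where $M^2=\sup_{z\in U}\int\psi^2/p_z\,d\mu<\infty$.

Conditions (C1)–(C3) are those of VKV. Condition (C4) neither implies nor follows from (C3). It requires no regularity in $t$ and no relation between the tails of $F_x$ and $G_x$, but it excludes supports that move with $z$. For instance, it holds if $1-F_z=e^{-a(z)\Lambda_0}$ and $1-G_z=e^{-b(z)\Lambda_1}$, with arbitrary continuous cumulative hazards $\Lambda_0,\Lambda_1$ and positive $C^2$ functions $a,b$.

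For identically distributed data, the representation goes back to Lo and Singh (1986). Major and Rejtő (1988) obtained the order $\log n/n$ on compact intervals. Stute (1994) and Csörgő (1996) reached intervals that grow with $n$, and we follow them in treating the quadratic term as a degenerate $U$-process. The weight $1-G$ comes from the first order inequality of Bitouzé et al. (1999).

For Beran's estimator, the exponent $3/4$ also appears in González-Manteiga and Cadarso-Suárez (1994) and, uniformly in the covariate, in Du and Akritas (2002). Escobar-Bach and Van Keilegom (2019) extend it to the endpoint when the censoring distribution has an atom there. The closest work is Bladt and Henningsen (2026). Under different smoothness conditions, they represent the conditional Nelson-Aalen estimator up to the order statistic $T_{(n-k)}$, with a remainder $O_P\big((n/k)\log n\,\max\{h^2,n^{-1/2},(nh)^{-1}\}\big)$. The next theorem needs no truncation, no endpoint atom and no smoothness.

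**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Let $Z_1,\dots,Z_n$ be independent with arbitrary laws $Q_1,\dots,Q_n$ on $\mathcal Z$. Let $w_i$ be nonrandom, with $0\le w_i\le1/N$ and $\sum w_i=1$, where $N\ge1$. Put $\hat P=\sum w_iD_{Z_i}$ and $\bar P=\sum w_iQ_i$. For any law $P$ and any $\lambda\ge0$, put*
$$\kappa=\kappa(\bar P,P),\qquad\tau=\tau(\bar P,P),\qquad v=\frac{\lambda+\log\log(16N)}N.$$
*Then, with probability at least $1-e^{-\lambda}$,*
$$\kappa(\hat P,P)^2\le C(v+\kappa^2),\tag{2.5}$$
$$\sup_{t\ge0}\Gamma_P(t)\,|\rho(t;\hat P,P)-\rho(t;\bar P,P)|\le C(v+\kappa^2),\tag{2.6}$$
$$\sup_{t\ge0}\Gamma_P(t)\,|\rho(t;\hat P,P)|\le C(v+\kappa\tau)\le4C\big(v+d(\bar P,P)^2\big).\tag{2.7}$$

PROOF. In this proof and in Lemmas 2.1 and 2.2, all constants are absolute. Inequality (2.7) follows from (2.6), (2.3) and Lemma 2.2(a) below. By Lemma A.1 we may assume that $P$ and all $Q_i$ are continuous. Write
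$$y=y_P,\quad \bar y=y_{\bar P},\quad b=\bar P-P,\quad \xi=\hat P-\bar P,\quad \xi_{\mathcal I}=\sum_{i\in\mathcal I}w_i(D_{Z_i}-Q_i).$$
Let $J=1+\lceil\log_2N\rceil$ and $q=\lambda+\log(8J)$, so that $2\le q\le CNv$. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable.

*Step 1: proof of (2.5).* Apply Lemma A.3 with $f=I(T\ge s)$ and with $f=\delta I(T\ge s)$. For every index set $\mathcal I$ and every $s$,
$$\Big\|\sup_{t\ge s}\big(|y_{\xi_{\mathcal I}}(t)|+|\nu_{\xi_{\mathcal I}}[t,\infty)|\big)\Big\|_q\le C\Big\{\Big(\frac{q\bar y(s)}N\Big)^{1/2}+\frac qN\Big\}.\tag{2.8}$$
Use this for $\xi$ at points $s_k$ with $\bar y(s_k)=2^{-k}$, $0\le k<J$, where $s_0=0$. By Markov's inequality, each supremum exceeds $e$ times its bound with probability at most $e^{-q}$.

On $[s_k,s_{k+1}]$ we have $2^{-k}\le2\bar y$, and at the last point $\bar y(s_{J-1})\le1/N$. So on an event $\Omega$ of probability at least $1-Je^{-q}$,
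$$\kappa(\hat P,\bar P)\le c_0(q/N)^{1/2},$$
with an absolute $c_0\ge1$. Put $\varepsilon=2\max\{c_0(q/N)^{1/2},\kappa\}$. By (2.4), $\kappa(\hat P,P)\le\varepsilon$ on $\Omega$, which proves (2.5). Since $|\Gamma_P\rho|\le2$, we may suppose from now on that $\varepsilon<1/4$.

*Step 2: reduction to a bilinear form.* Let $t_0$ be the largest $t$ with $y(t)=16\varepsilon^2$. For signed measures $m,m'$ and $t\le t_0$, put
$$\mathcal B_t(m,m')=\int_{[0,t]}y_m\,y^{-2}\,d\nu_{m'}.\tag{2.9}$$
Almost surely there are no ties, so the atoms of $\hat P$ are at most $1/N\le\varepsilon^2$. On $\Omega$, Lemma 2.1 below applies to both $\hat P$ and $\bar P$. It bounds the left side of (2.6) by
$$C\varepsilon^2+\sup_{t\le t_0}y(t)\,|\mathcal B_t(b,\xi)+\mathcal B_t(\xi,b)+\mathcal B_t(\xi,\xi)|.$$

On $[0,t_0]$ we have $\bar y\le2y$, and also $y_{\hat P}\le2y$ on $\Omega$. By Lemma A.2, the diagonal part of $\mathcal B_t(\xi,\xi)$ satisfies on $\Omega$
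$$\sum_i|\mathcal B_t(\xi_{\{i\}},\xi_{\{i\}})|\le\frac1N\int_{[0,t]}y^{-2}d(\nu_{\hat P}+\nu_{\bar P})\le\frac{C}{Ny(t)}.$$
Let $\mathcal B_t^{\ne}$ be the off-diagonal part. For $16\varepsilon^2\le u\le1$, put $\mathcal J_u=\{t:y(t)\ge u\}$. We shall show that
$$\Big\|\sup_{t\in\mathcal J_u}\big(|\mathcal B_t(b,\xi)|+|\mathcal B_t(\xi,b)|+|\mathcal B_t^{\ne}|\big)\Big\|_q\le\frac{C\varepsilon^2}u.\tag{2.10}$$
There are at most $J$ levels $u=16\varepsilon^22^k\le1$, $k\ge0$, and every $t\le t_0$ has $u\le y(t)<2u$ for one of them. Markov's inequality then gives (2.6), with total exceptional probability at most $2Je^{-q}\le e^{-\lambda}$.

*Step 3: the mixed terms in (2.10).* Recall that $q/N\le\varepsilon^2\le u$. By (2.8),
$$\|y_{\xi_{\mathcal I}}(s)\|_q\le C\varepsilon\, y(s)^{1/2},\qquad s\le t_0.\tag{2.11}$$
Apply (2.8) on each block $\{2^ju\le y\le2^{j+1}u\}$ and sum the geometric series. This gives, for $\beta\in\{3/2,2\}$,
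$$\Big\|\sup_{s\in\mathcal J_u}|y_{\xi_{\mathcal I}}(s)|\,y(s)^{-\beta}\Big\|_q\le C\varepsilon u^{1/2-\beta},\tag{2.12}$$
and the same bound for the right limits $y_{\xi_{\mathcal I}}(s+)$.

Suppose that $f$ is nonrandom and $|f(T,\delta)|\le C\varepsilon y(T)^{-3/2}I(T\in\mathcal J_u)$. Lemma A.2 gives $\int f^2d\bar P\le C\varepsilon^2u^{-2}$. So by Lemma A.3,
$$\Big\|\sup_t\Big|\int fI(T\le t)\,d\xi\Big|\Big\|_q\le C\Big\{\Big(\frac qN\Big)^{1/2}\frac\varepsilon u+\frac qN\frac{\varepsilon}{u^{3/2}}\Big\}\le\frac{C\varepsilon^2}u.\tag{2.13}$$
Since $|y_b|\le2\varepsilon y^{1/2}$ on $[0,t_0]$, the choice $f=\delta\,y_b(T)y(T)^{-2}I(T\in\mathcal J_u)$ handles $\mathcal B_t(b,\xi)$.

Next put $\chi(t)=\int_0^ty^{-2}d\nu_b$. Lemma A.2 gives $|\chi|\le C\varepsilon y^{-3/2}$ on $[0,t_0]$, and Fubini's theorem gives
$$\mathcal B_t(\xi,b)=\int\chi(T)I(T\le t)\,d\xi+\chi(t)\,y_\xi(t+).$$
The first term is covered by (2.13), and the second by (2.12) with $\beta=3/2$.

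*Step 4: the off-diagonal term.* We decouple by a random partition, a standard device (see de la Peña and Giné (1999)). The average of $4\mathcal B_t(\xi_{\mathcal I},\xi_{\mathcal I^c})$ over all subsets $\mathcal I$ is $\mathcal B_t^{\ne}$. By Minkowski's inequality it is enough to treat a fixed $\mathcal I$.

Condition on $(Z_i)_{i\in\mathcal I}$, and apply Lemma A.3 to the other observations with
$$f=\delta\,y_{\xi_{\mathcal I}}(T)\,y(T)^{-2}I(T\in\mathcal J_u).$$
The quantities $\sigma$ and $m_0$ of that lemma are now random. Minkowski's inequality, (2.11) and Lemma A.2 give
$$\|\sigma\|_q^2\le\frac1N\int_{\mathcal J_u}\|y_{\xi_{\mathcal I}}\|_q^2\,y^{-4}d\nu_{\bar P}\le\frac{C\varepsilon^2}{Nu^2},$$
while (2.12) gives $\|m_0\|_q\le C\varepsilon u^{-3/2}/N$. Hence
$$\Big\|\sup_{t\in\mathcal J_u}|\mathcal B_t(\xi_{\mathcal I},\xi_{\mathcal I^c})|\Big\|_q\le C\big(q^{1/2}\|\sigma\|_q+q\|m_0\|_q\big)\le C\varepsilon^2/u.$$
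This completes the proof of (2.10). ∎

The two deterministic lemmas used in the proof come next.

**LEMMA 2.1.** *Let $P$ be continuous, $y=y_P$ and $0<\varepsilon<1/4$. Let $t_0$ be the largest $t$ with $y(t)=16\varepsilon^2$. Suppose that $\kappa(Q,P)\le\varepsilon$ and $Q(T=s)\le\varepsilon^2$ for all $s$.*

(a) *For $t\le t_0$, both $|\log(S_Q/S_P)(t)|$ and $|\log(y_Q/y)(t)|$ are at most $C\varepsilon y(t)^{-1/2}$, and*
$$\Gamma_P(t)\rho(t;Q,P)=-y(t)\mathcal B_t(Q-P,Q-P)+O(\varepsilon^2).$$

(b) *For $t>t_0$, $\ \Gamma_P(t)\{S_P(t)+S_Q(t)\}+|\int\phi_t^PdQ|\le C\varepsilon^2$.*

PROOF. (a) Put $m=Q-P$. For $s\le t\le t_0$,
$$|y_m(s)|\le\tfrac54\varepsilon y(s)^{1/2}\le\tfrac5{16}y(s),\qquad|\nu_m[s,t]|\le\tfrac52\varepsilon y(s)^{1/2}.$$
In particular $y/2\le y_Q\le2y$, and the bound on $\log(y_Q/y)$ follows. The jumps of the hazard $d\nu_Q/y_Q$ on $[0,t_0]$ are at most $1/8$. By Lemma A.2, the sum of their squares up to $t$ is at most $4\varepsilon^2\int_{[0,t]}y^{-2}d\nu_Q\le C\varepsilon^2/y(t)$. Thus
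$$-\log\frac{S_Q(t)}{S_P(t)}=\int_{[0,t]}\Big(\frac{d\nu_Q}{y_Q}-\frac{d\nu_P}y\Big)+O\Big(\frac{\varepsilon^2}{y(t)}\Big).$$
Insert $1/y_Q=1/y-y_m/y^2+y_m^2/(y^2y_Q)$. The last summand contributes $O(\varepsilon^2/y(t))$, again by Lemma A.2. We obtain
$$-\log\frac{S_Q(t)}{S_P(t)}=\ell(t)-\mathcal B_t(m,m)+O\Big(\frac{\varepsilon^2}{y(t)}\Big),$$
where
$$\ell(t)=\int_{[0,t]}\frac{d\nu_m}y-\int_{[0,t]}\frac{y_m}{y^2}d\nu_P=\int_{[0,t]}\frac{d\nu_Q}y-\int_{[0,t]}\frac{y_Q}{y^2}d\nu_P.$$
Note that $\int g_t^PdQ=S_P(t)\ell(t)$ whenever $y(t)>0$.

Using $|d\nu_m|\le d\nu_Q+d\nu_P$ in $\mathcal B_t$, Lemma A.2 shows that $\ell(t)$ and $\mathcal B_t(m,m)$ are $O(\varepsilon y(t)^{-1/2})$. In particular they are bounded. Exponentiating gives
$$S_Q(t)/S_P(t)=1-\ell(t)+\mathcal B_t(m,m)+O(\varepsilon^2/y(t)).$$
Multiplication by $S_P\Gamma_P=y$ proves (a).

(b) By monotonicity and (a), $\Gamma_P(t)\{S_P(t)+S_Q(t)\}\le Cy(t_0)$. If $y(t)=0$, then $\phi_t^P=0$. Otherwise $\int\phi_t^PdQ=y(t)\ell(t)$, and $\ell(t_0)=O(1)$. Finally,
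$$y(t)\int_{(t_0,t]}\frac{d\nu_Q}y\le y_Q(t_0),\qquad y(t)\int_{t_0}^t\frac{y_Q}{y^2}d\nu_P\le y_Q(t_0),$$
and $y_Q(t_0)\le32\varepsilon^2$. ∎

**LEMMA 2.2.** *Let $P,Q,Q'$ be arbitrary laws.*

(a) $\sup_t\Gamma_P(t)|\rho(t;Q,P)|\le C\kappa(Q,P)\,\tau(Q,P)$.

(b) *Suppose that $\kappa(Q,P)\le\varepsilon$ and $\kappa(Q',P)\le\varepsilon$. Then $|\Gamma_{Q'}-\Gamma_P|\,|S_Q-S_P|\le C\varepsilon^2$ everywhere. At every $t$ with $y_P^\circ(t)<16\varepsilon^2$, both $(\Gamma_P+\Gamma_{Q'})(S_P+S_Q)$ and $\Gamma_P|\rho(t;Q,P)|$ are at most $C\varepsilon^2$.*

PROOF. By Lemma A.1 we may take all three laws continuous. In (a), put $\varepsilon=\kappa(Q,P)$ and $\tau=\tau(Q,P)$. In both parts the cases $\varepsilon=0$ and $\varepsilon\ge1/4$ are trivial.

(a) For $s\le t_0$ we have $|Q-P|(T\ge s)\le\min\{\tau y(s)^{1/2}+\tau^2,\,3y(s)\}\le3\tau y(s)^{1/2}$. Lemma A.2 then yields
$$|\mathcal B_t(Q-P,Q-P)|\le2\varepsilon\int_{[0,t]}y^{-3/2}d|\nu_Q-\nu_P|\le C\varepsilon\tau/y(t).$$
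Now apply Lemma 2.1 and $\varepsilon\le\tau$.

(b) On $[0,t_0]$, Lemma 2.1(a) shows that $S_Q/S_P$ and $\Gamma_{Q'}/\Gamma_P=(y_{Q'}/y)(S_P/S_{Q'})$ are both $1+O(\varepsilon y^{-1/2})$. This gives the first claim there. Beyond $t_0$, all claims follow from monotonicity and Lemma 2.1(b). ∎

We now specialize to Beran's estimator.

**THEOREM 2.2.** *Assume (C1), (C2), $h\to0$ and $nh\to\infty$.*

(a) *Under (C4),*
$$\sup_{t\ge0}\Gamma_x(t)|r_n(t,x)|=O_P\Big(\frac{\log\log(nh)}{nh}+h^4\Big),$$
*and, for every compact $U_0\subset U$,*
$$\sup_{z\in U_0}\ \sup_{t\ge0}\Gamma_z(t)|r_n(t,z)|=O\Big(\frac{\log n}{nh}+h^4\Big)\quad a.s.$$

(b) *Under (C3),*
$$\sup_{0\le t\le t^*}|r_n(t,x)|=O\Big(\frac{\log n}{nh}\Big)+o(h^3)\quad a.s.$$

For the bandwidths allowed in (1.1), part (b) gives (1.1) with $o$ in place of $O$. For the same bandwidths, the almost sure order in (a) is $\log n/(nh)$.

PROOF. The weights are $O(1/(nh))$, so Theorem 2.1 applies with $N\asymp nh$.

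(a) Uniformly in $z\in U_0$, the density of $\bar P_{zh}=E\hat P_{zh}$ is
$$\int K(u)p_{z-hu}\,du+O(\psi/n).\tag{2.14}$$
By Taylor's formula it differs from $p_z$ by at most $C(h^2+n^{-1})\psi$. The Cauchy-Schwarz inequality gives
$$\int_A\psi\,d\mu\le MP_z(A)^{1/2}\qquad(z\in U).\tag{2.15}$$
Hence $\tau(\bar P_{zh},P_z)=O(h^2+n^{-1})$, and the first claim follows from (2.7).

For the second claim, let $\varepsilon_n^2$ be a large multiple of $\log n/(nh)+h^4$. Use Theorem 2.1 with $\lambda=8\log n$ on an $n^{-6}$-net of $U_0$ with $O(n^6)$ points. By the Borel-Cantelli lemma, almost surely for large $n$, all net points $z'$ satisfy $\kappa(\hat P_{z'h},P_{z'})\le\varepsilon_n$ and $\Gamma_{z'}|r_n(\cdot,z')|\le\varepsilon_n^2$.

If $|z-z'|\le n^{-6}$, then $\|\hat P_{zh}-\hat P_{z'h}\|+\|P_z-P_{z'}\|=O(n^{-5})$. Therefore $\kappa(\hat P_{zh},P_z)\le2\varepsilon_n$. Where $y^\circ_{P_z}(t)<64\varepsilon_n^2$, Lemma 2.2(b) gives the bound. Elsewhere, $y^\circ(t)\ge1/n$ for all four laws. There (2.2) shows that the weighted remainders at $z$ and $z'$ differ by $O(n^{-2})$.

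(b) Replace each observation with $T_i>t^*$ by $(t^*,0)$. This does not change $r_n(t,x)$ for $t\le t^*$. Every tail set now either has $P_x$-mass at least $1-H_x(t^*)$ or is null for all the laws.

Taylor's formula in $z$, applied to $H_z$ and $H_z^u$, gives $\kappa=O(h^2+n^{-1})$. The $t$-derivatives of $H_z$ and $H_z^u$ have uniformly continuous $z$-derivatives, and $K$ has mean zero. Hence $\tau\le C\|\bar P_{xh}-P_x\|=o(h)+O(n^{-1})$. Apply (2.7) with $\lambda=2\log n$ and the Borel-Cantelli lemma. ∎

## 3. Sharpness of the bounds

The first example has no bias. It shows that the iterated logarithm in Theorems 2.1 and 2.2(a) is needed. It also shows that $\Gamma_x$ cannot be replaced by a weight whose ratio to $\Gamma_x$ tends to infinity.

**THEOREM 3.1.** *Assume (C1), (C2), $h\to0$ and $nh\to\infty$. There are $F_z$ and $G_z$, not depending on $z$ and with $C^\infty$ densities, and a constant $c>0$, such that*
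$$P\Big(\sup_{t\ge c\log(nh)}\Gamma_x(t)|r_n(t,x)|\ge c\,\frac{\log\log(nh)}{nh}\Big)\to1.$$

PROOF. Let $P_z$ give mass $2^{-j-1}$ to $T\in(j,j+1)$, $j\ge0$, with a smooth density supported inside that interval. Let $\delta=0$ there for even $j$, and $\delta=1$ for odd $j$. This law arises from independent $Y$ and $C$ with smooth densities.

Put $N=nh$ and $w_i=w_{ni}(x;h)$, so that $\sum w_i^2\asymp1/N$. Define
$$\hat y_j=y_{\hat P_{xh}}(j),\qquad X_j=2^j(2\hat y_{j+1}-\hat y_j),\qquad \theta_j=\frac{\Gamma_{xh}(j)}{\Gamma_x(j)},\qquad R_j=\frac{r_n(j,x)}{1-F_x(j)}.$$
Let $j$ be odd, with $\hat y_j>0$. Over $(j,j+1)$, the ratio $(1-F_{xh})/(1-F_x)$ changes by $X_j/\theta_j$. The linear term divided by $1-F_x$ changes by $-X_j$. Therefore
$$R_{j+1}-R_j=X_j\,\frac{\theta_j-1}{\theta_j},\qquad\theta_j=\theta_{j-1}\Big(1+\frac{X_{j-1}}{2^{j-1}\hat y_{j-1}}\Big).\tag{3.1}$$

Consider the indices with $N^{1/4}\le2^j\le N^{1/2}$. Call $j$ *regular* if the three numbers
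$$2^j\hat y_j,\qquad\theta_j,\qquad 2^j\sum w_i^2I(T_i\ge j)\Big/\sum w_i^2$$
lie in $[1/2,2]$. By Chebyshev's inequality, with probability tending to one the first and third are within $N^{-1/8}$ of 1 for all $j$ with $2^j\le N^{1/2}$. Then $\theta_j=1+O(N^{-1/8}\log N)$, and all our indices are regular.

Regularity of $j$ is determined by the history up to time $j$. Given that history, $X_j=2^j\sum_{T_i\ge j}\pm w_i$ with independent fair signs. For regular $j$ its conditional variance is of exact order $2^j/N$, and the Berry-Esseen error is $O(N^{-1/4})$. So for some $c_1>0$ and all large $N$, each of the two events
$$\pm X_j\ge c_1\big(2^jN^{-1}\log\log N\big)^{1/2}\tag{3.2}$$
has conditional probability at least $(\log N)^{-1/4}$.

Call $j$ *good* if it is not regular, or if (3.2) holds with the sign of $\theta_j-1$ (either sign if $\theta_j=1$). There are of order $\log N$ disjoint pairs $(j-1,j)$ with $j$ odd. Given the past, both members of a pair are good with probability at least $(\log N)^{-1/2}$. Hence, with probability tending to one, some pair is both good and regular.

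For that pair, (3.1) gives $|\theta_j-1|\ge|X_{j-1}|/4$ and $|R_{j+1}-R_j|\ge|X_{j-1}X_j|/8$. Since $\Gamma_x(j)|r_n(j,x)|=2^{-j}|R_j|$, the required lower bound holds at $t=j$ or at $t=j+1$. ∎

The second example shows that the term $o(h^3)$ in Theorem 2.2(b) cannot be improved, and that $\kappa\tau$ in (2.7) cannot be replaced by $\kappa^2$. It uses the familiar fact that an integral $\int f\,dg$ is not controlled by the product of the supremum norms of $f$ and $g$; compare Dudley (1992).

**THEOREM 3.2.** *Assume (C1), (C2), $h_n\to0$ and $nh_n^4/\log n\to\infty$. For every positive sequence $\eta_n\to0$ there is a model satisfying (C3) with $t^*=1/2$ in which*
$$\limsup_{n\to\infty}\frac{|r_n(1/2,x)|}{\eta_nh_n^3}=\infty\quad a.s.$$

For $h\asymp n^{-1/5}$ we have $h^3\asymp(nh)^{-3/4}$, so the exponent in (1.1) cannot be raised under (C3). For $h=(\log n/n)^{1/5}$, $h^3$ equals the entire rate in (1.1).

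PROOF. Enlarging $\eta_n$, we may assume $\eta_n\ge\max\{h_n,\log n/(nh_n^4)\}$. Choose a smooth $\chi\ge0$ with compact support in $(0,\infty)$ and $c_2=\int K(-u)\chi(u)du>0$. For a sparse sequence $n_k$ put
$$a_k=\eta_{n_k}^{1/4},\qquad\omega_k=2\pi\lceil1/h_{n_k}\rceil,\qquad\gamma_k(z)=a_k\omega_k^{-2}\chi\big((z-x)/h_{n_k}\big).$$
For $0\le t\le1$ define
$$H_z(t)=t+\sum_k\gamma_k(z)(1-\cos\omega_kt),\qquad H^u_z(t)=\frac t2+\sum_k\gamma_k(z)\sin\omega_kt.$$
All derivatives of order at most two of the $k$th terms are $O(a_k)$. If $\sum a_k$ is small enough, (C3) holds and the subdensities of both censored and uncensored observations are positive. The corresponding product integrals then define $F_z$ and $G_z$. At $z=x$, $T$ is uniform.

Choose the $n_k$ inductively so sparse that, for $j\ne k$, $\gamma_j$ vanishes at every design point with positive weight when $n=n_k$. For $j<k$ this is possible because the window shrinks to $x$. For $j>k$ it is possible because the support of $\gamma_j$ can be put between $x$ and the next design point to its right.

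For $n=n_k$, the bias $b=\bar P_{xh}-P_x$ therefore satisfies
$$y_b(t)=-\bar\gamma(1-\cos\omega_kt),\qquad\nu_b(dt)=\bar\gamma\,\omega_k\cos\omega_kt\,dt,\qquad\bar\gamma\sim c_2a_k\omega_k^{-2}.$$
By the Riemann-Lebesgue lemma,
$$\mathcal B_{1/2}(b,b)=\bar\gamma^2\omega_k\int_0^{1/2}\frac{\cos^2\omega_kt-\cos\omega_kt}{(1-t)^2}\,dt\sim\tfrac12\bar\gamma^2\omega_k\asymp\eta_n^{1/2}h_n^3.$$

Censor at $1/2$ as in the proof of Theorem 2.2(b), so that $\kappa=O(h_n^2)$. Inequality (2.6) and Lemmas A.1 and 2.1 give, almost surely along $n=n_k$,
$$\Gamma_x(1/2)\,r_n(1/2,x)=-\tfrac12\mathcal B_{1/2}(b,b)+O\big(h_n^4+\log n/(nh_n)\big).$$
The error term is $O(\eta_nh_n^3)$, and the theorem follows. ∎

## 4. A central limit theorem on the whole axis

Gill (1983) proved weak convergence of the ordinary Kaplan-Meier process on the whole line. Volgushev and Dette (2010) give sufficient conditions for Beran's estimator on its maximal interval. With the estimated weight $\Gamma_{xh}$, condition (C4) suffices, however heavy the censoring. Write $\phi_t=\phi_t^{P_x}$ and
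$$W_n(t)=(nh)^{1/2}\,\Gamma_{xh}(t)\{F_{xh}(t)-F_x(t)\}.$$
Let $B$ be a standard Brownian motion. Put $W_0(t)=\|K\|_2\,y^\circ_{P_x}(t)B(V_{P_x}(t))$, read as zero where $y^\circ_{P_x}(t)=0$.

**THEOREM 4.1.** *Assume (C1), (C2), (C4), $nh\to\infty$ and $(nh^5)^{1/2}\to c_h\in[0,\infty)$. Then $W_n$ converges weakly in $\ell^\infty[0,\infty)$ to*
$$W(t)=W_0(t)+\tfrac12c_h\mu_2^K\int\phi_t\,\ddot p_x\,d\mu.$$

PROOF. By (2.5), $\kappa(\hat P_{xh},P_x)^2=o_P((nh)^{-1/2})$. Lemma 2.2(b) therefore allows us to replace $\Gamma_{xh}$ by $\Gamma_x$. Where $\Gamma_x(t)=0$, this uses its last assertion and $1-F_x\le S_{P_x}$.

Theorem 2.2(a) now gives $W_n(t)=(nh)^{1/2}\int\phi_t\,d\hat P_{xh}+o_P(1)$, uniformly in $t$. The centred part converges to $W_0$ by Lemma A.4. The mean converges uniformly to the stated function by (2.1), (2.14) and dominated convergence, since $|\phi_t|\le1$ and $\psi$ is integrable. ∎

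## 5. The bootstrap and its representation

We use the resampling scheme of VKV; a related scheme is studied by Li and Datta (2001). Let $g=g_n$ be a pilot bandwidth. Given the data, draw independent $Z_i^*$ with laws $\hat P_{x_ig}$, and put
$$\hat P^*=\sum_iw_{ni}(x;h)D_{Z_i^*},\qquad F^*_{xhg}=1-S_{\hat P^*}.$$
Conditional probability given the data is denoted by $P^*$.

The bootstrap theorems of VKV take $h$ proportional to $n^{-1/5}$ and require $g=O(n^{-1/5}(\log n)^{1/4})$. We avoid this upper bound by linearizing at $P^g=E\hat P_{xg}$ instead of at $P_x$.

**THEOREM 5.1.** *Assume (C1), (C2), (C4), $nh\to\infty$ and $h\le g\to0$. Then, for all $t\ge0$,*
$$\Gamma_{xg}(t)\{F^*_{xhg}(t)-F_{xg}(t)\}=\sum_{i=1}^nw_{ni}(x;h)\phi_t^{P^g}(Z_i^*)-\sum_{i=1}^nw_{ni}(x;g)\phi_t^{P^g}(Z_i)+r_n^*(t),$$
*where*
$$\sup_{t\ge0}|r_n^*(t)|=O_{P^*}\Big(\frac{\log n}{nh}+h^4\Big)\quad a.s.$$

PROOF. The conditional mean of $\hat P^*$ is
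$$\tilde P=\sum_j\tilde w_jD_{Z_j},\qquad\tilde w_j=\sum_iw_{ni}(x;h)\,w_{nj}(x_i;g).$$
These weights sum to one and are $O(1/(ng))$. Let $\check P=E\tilde P$.

Put $\tilde p_z=\int K(u)p_{z-gu}du$. Near $x$, its first two $z$-derivatives are bounded by $\psi$. Using (2.14) twice, we find that $\check P-P^g$ has density
$$\int K(u)(\tilde p_{x-hu}-\tilde p_x)\,du+O(\psi/n)=O\big((h^2+n^{-1})\psi\big).\tag{5.1}$$
Since $P^g$ is a mixture of laws $P_z$ with $z\in U$, (2.15) also holds for $P^g$. Hence $\tau(\check P,P^g)=O(h^2+n^{-1})$.

Let $\varepsilon_n^2=\log n/(nh)+h^4$. Apply Theorem 2.1, with $P=P^g$ and $\lambda=2\log n$, to $\hat P_{xg}$ and to $\tilde P$. For both laws $Q$, almost surely,
$$\kappa(Q,P^g)=O(\varepsilon_n),\qquad\sup_t\Gamma_{P^g}(t)|\rho(t;Q,P^g)|=O(\varepsilon_n^2).$$
Next apply (2.5) and (2.6) to $\hat P^*$, conditionally on the data. They show that the same two bounds hold for $Q=\hat P^*$, in $P^*$-probability.

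Subtracting the expansions of $S_{\hat P^*}$ and $S_{\hat P_{xg}}$ proves the theorem with $\Gamma_{P^g}$ in place of $\Gamma_{xg}$. By Lemma 2.2(b), changing the weight costs $O_{P^*}(\varepsilon_n^2)$. ∎

## 6. Strong consistency of the bootstrap on the whole axis

Put $W_n^*=(nh)^{1/2}\,\Gamma_{xg}\,(F^*_{xhg}-F_{xg})$. For a signed measure $m$, write $\|m\|_{\mathcal V}=\sup_{f\in\mathcal V}|\int f\,dm|$. This is at most a constant times $\sup_{t,j}|m(T\le t,\delta=j)|$, so Lemma A.3 can be used to bound it.

**THEOREM 6.1.** *Assume (C1), (C2) and (C4), and let $K$ have a Lipschitz derivative on $\mathbb R$. Let $(nh^5)^{1/2}\to c_h\in(0,\infty)$, $g\to0$ and $ng^5/\log n\to\infty$. Then, almost surely, the conditional law of $W_n^*$ converges weakly in $\ell^\infty[0,\infty)$ to the law of the process $W$ of Theorem 4.1.*

*Suppose in addition that $0<F_x(t)<1$ and $G_x(t-)<1$ for some $t$. Then*
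$$\sup_{a\in\mathbb R}\Big|P^*\Big(\sup_{t\ge0}|W_n^*(t)|\le a\Big)-P\Big(\sup_{t\ge0}|W_n(t)|\le a\Big)\Big|\to0\quad a.s.$$
*Consequently, if $0<\alpha<1$ and $a_n^*$ is the conditional $(1-\alpha)$-quantile of $\sup_t|W_n^*(t)|$, then*
$$P\Big(\Gamma_{xh}(t)\,|F_{xh}(t)-F_x(t)|\le a_n^*(nh)^{-1/2}\ \text{ for all }t\ge0\Big)\to1-\alpha.$$

PROOF. Write $\phi_{nt}=\phi_t^{P^g}$. We first show that
$$\sup_t\int(\phi_{nt}-\phi_t)^2dP_x\to0.\tag{6.1}$$
We have $\|P^g-P_x\|\to0$. For $t$ with $y^\circ_{P_x}(t)\ge\eta$, the convergence follows from (2.2). For the other $t$, (2.1) and $V\le1/y^\circ$ bound both $\int\phi_t^2dP_x$ and $\int\phi_{nt}^2dP_x$ by $\eta+o(1)$. Let $\eta\downarrow0$.

By Theorem 5.1 it suffices to consider $(nh)^{1/2}\int\phi_{nt}\,d(\hat P^*-\hat P_{xg})$. Decompose
$$\hat P^*-\hat P_{xg}=(\hat P^*-\tilde P)+(\check P-P^g)+\sum_ja_j(D_{Z_j}-P_{x_j}),\qquad a_j=\tilde w_j-w_{nj}(x;g).$$

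*First term.* Lemma A.3 with $q=3\log n$, a union bound and (2.14) show that $\|\hat P_{x_ig}-P_x\|_{\mathcal V}\to0$ almost surely, uniformly over the $i$ with $w_{ni}(x;h)>0$. By (6.1) and Lemma A.4, the first term contributes $W_0$ in the limit, for almost all data.

*Second term.* By (5.1) and dominated convergence, the density of $h^{-2}(\check P-P^g)$ tends to $\frac12\mu_2^K\ddot p_x$ in $L_1(\mu)$. Also $|\int(\phi_{nt}-\phi_t)\ddot p_x\,d\mu|\le M\{\int(\phi_{nt}-\phi_t)^2dP_x\}^{1/2}$. So this term contributes the mean of $W$, uniformly in $t$.

*Third term.* The derivative of $z\mapsto w_{nj}(z;g)$ is $O(n^{-1}g^{-2})$ and has Lipschitz constant $O(n^{-1}g^{-3})$. Moreover $\sum_iw_{ni}(x;h)(x_i-x)=O(n^{-1})$. Taylor's formula gives $a_j=O(h^2n^{-1}g^{-3})$, and only $O(ng)$ of the $a_j$ are nonzero. Lemma A.3 with $q=2\log n$ and the Borel-Cantelli lemma yield
$$\Big\|\sum_ja_j(D_{Z_j}-P_{x_j})\Big\|_{\mathcal V}=O\Big(h^2\Big(\frac{\log n}{ng^5}\Big)^{1/2}+h^2\frac{\log n}{ng^3}\Big)=o(h^2)\quad\text{a.s.}$$
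Since $(nh)^{1/2}h^2$ is bounded, this term is negligible. The weak convergence follows.

Under the additional assumption, $W_0$ is nondegenerate. The norm of a nondegenerate centred Gaussian element of a separable Banach space has a continuous distribution function (Tsirel'son (1975)). The mean of $W$ lies in the Cameron-Martin space of $W_0$, because $\ddot p_x/p_x\in L_2(P_x)$. So $W$ and $W_0$ have equivalent laws, and $\sup_t|W(t)|$ also has a continuous distribution function. The last two assertions follow from Theorem 4.1 and Pólya's theorem. ∎

## Appendix

The first lemma is the classical device of spreading atoms, together with a check that it respects $\kappa$ and $\tau$.

**LEMMA A.1.** *Given finitely many laws on $\mathcal Z$, there are an increasing map $t\mapsto t'$ and a randomized map $Z\mapsto Z'$ under which these laws become continuous and the following hold.*

(a) *For mixtures of the given laws, the new $S$, $\Gamma$ and $y^\circ$ at $t'$ equal the old ones at $t$. Also $g_{t'}(Z')=g_t(Z)$, and $\kappa$ and $\tau$ are unchanged.*

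(b) *For a weighted empirical law of observations from these laws, $S$ is preserved in the same sense, and its $\kappa$-discrepancy from a mixture does not decrease.*

PROOF. Replace each time $s$ that carries an atom of one of the laws by two consecutive intervals, with summable lengths. Send $(s,1)$ to a uniform point of the first interval and $(s,0)$ to a uniform point of the second, keeping $\delta$. Let $s'$ be the common endpoint of the two intervals. All other times are shifted accordingly.

The first interval carries only uncensored mass. The product integral over it therefore telescopes to $y^\circ(s)/y(s)$, however that mass is distributed. The second interval is treated likewise, so $S$, $\Gamma$ and $y^\circ$ are preserved.

On the first interval $d\nu=-dy$, so $V$ increases there by the increment of $1/y$. An observation falling in that interval contributes $1/y(s)$ to the braces in the definition of $g_t$. A later observation contributes $1/y(s)-1/y^\circ(s)$. These are also the contributions of the time $s$ in the original formula.

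Old tail sets correspond to new ones. For mixtures, the masses of any further new tail set interpolate linearly between those of two old ones. In the definitions of $\kappa$ and $\tau$, the left side is convex and the right side concave along this interpolation. ∎

**LEMMA A.2.** *Let $y$ be continuous and nonincreasing, with $y(0)=1$ and $y(t)>0$. Let $m$ be a signed measure with $|m[s,t]|\le a\,y(s)^\alpha$ for all $s\le t$. Then, for $0\le\alpha<\beta$,*
$$\Big|\int_{[0,t]}y^{-\beta}dm\Big|\le\frac{\beta}{\beta-\alpha}\,a\,y(t)^{\alpha-\beta}.$$

PROOF. The integral equals $m[0,t]+\int_0^tm[s,t]\,d(y^{-\beta})(s)$. Insert the bound and integrate. ∎

**LEMMA A.3.** *Let $Z_i$ be independent, $a_i$ real, $f$ bounded and $q\ge2$. Put $\sigma^2=\sum a_i^2Ef(Z_i)^2$ and $m_0=\max|a_i|\sup|f|$. Then, with an absolute constant $C$,*
$$\Big\|\sup_t\Big|\sum_ia_i\big\{f(Z_i)I(T_i\le t)-E[f(Z_i)I(T_i\le t)]\big\}\Big|\Big\|_q\le C(q^{1/2}\sigma+qm_0).$$

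PROOF. Symmetrize with independent signs $e_i$, at the cost of a factor 2. Given the data, the supremum is at most the largest absolute partial sum of the $e_ia_if(Z_i)$, arranged by increasing $T_i$. By Lévy's inequality, its $L_q$ norm is at most $2^{1/q}\|\sum e_ia_if(Z_i)\|_q$. Bernstein's inequality bounds this by $C(q^{1/2}\sigma+qm_0)$. ∎

**LEMMA A.4.** *Assume (C1), (C2), $h\to0$ and $nh\to\infty$, and put $w_i=w_{ni}(x;h)$. For each $n$, let the $Z_{ni}$ be independent with laws $Q_{ni}$, where $\max_{i:w_i>0}\|Q_{ni}-P_x\|_{\mathcal V}\to0$. Let $f_{nt}\in\mathcal V$ satisfy $\sup_t\int(f_{nt}-\phi_t)^2dP_x\to0$. Then*
$$(nh)^{1/2}\sum_iw_i\{f_{nt}(Z_{ni})-Ef_{nt}(Z_{ni})\}$$
*converges weakly in $\ell^\infty[0,\infty)$ to $W_0$.*

PROOF. Index the sum by all $f\in\mathcal V$, with the $L_2(P_x)$ semimetric. We check the conditions of the bracketing central limit theorem for triangular arrays (van der Vaart and Wellner (1996), Theorem 2.11.9).

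The summands are uniformly $O((nh)^{-1/2})$, which gives the Lindeberg condition. Products of two members of $\mathcal V$ lie in $2\mathcal V$, and $nh\sum w_i^2\to\|K\|_2^2$ (VKV, Lemma 3.1). Hence the covariances and the summed second moments of increments converge, uniformly over $\mathcal V$, to $\|K\|_2^2$ times those under $P_x$.

Monotone functions with values in $[0,1]$ have $L_2(Q)$ bracketing entropy at most $C/\epsilon$, for every probability measure $Q$ (van der Vaart and Wellner (1996), Theorem 2.7.5). The same then holds for $\mathcal V$. This gives total boundedness, and also the entropy integral condition for the bounded measures $nh\sum w_i^2Q_{ni}$.

The process is therefore asymptotically equicontinuous and converges weakly to $\|K\|_2$ times the $P_x$-Brownian bridge. Equicontinuity permits replacing $f_{nt}$ by $\phi_t$, and (2.1) identifies the limit. ∎
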